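# The Cost of a Nugget Effect in Gaussian Spatio-Temporal Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ sites in a bounded region, observed at $T$ times. Each site carries a stable nonlinear autoregression on its own lags, driven by Gaussian noise with an unknown nonsingular spatial covariance. Smoothing one-site least squares estimators over space is known to need a nugget effect in order to reduce variance. We show that for other estimators the nugget plays the opposite role. In smooth models that are linear in site-specific parameters, we construct estimators at $o(T)$ sites whose joint mean squared error matrix is asymptotically no larger than for independent sites, whatever the spatial correlations. We then estimate contrasts of a nonparametric autoregression function of $d$ lags, assumed sufficiently smooth and affine outside a cube. Here the sites are quasi-uniform, $N$ lies in a range of powers of $T$, and the covariance is polynomially conditioned. With a nugget, the minimax rate is that of $NT$ independent observations. With no nugget and a Hölder variogram the rate is strictly faster: $d$ is replaced by $\max(d-2,0)$, up to a logarithm when $d=2$. This rate is optimal for rough Matérn noise on sufficiently dense designs.

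*Keywords:* Fixed-domain asymptotics; Minimax rate; Nonlinear time series; Seemingly unrelated regressions; Spatial smoothing; Variance reduction

## 1 Introduction

This paper asks how much nearby sites can tell us about the dynamics at a given location, and how the answer depends on the nugget effect, that is, on a spatially uncorrelated component of the noise. The question comes from Lu, Tjøstheim and Yao (2008); see also Zhang *et al.* (2003) and Lu *et al.* (2009). They estimate a regression function separately at each site and then smooth over space. Under infill asymptotics they find that smoothing leaves the asymptotic variance unchanged unless the noise or the regressor has a nugget. Even with a nugget, the spatially continuous part of the noise leaves a variance of order $1/T$.

We show that neither limitation is intrinsic when the noise is Gaussian and the regressors at each site are its own lags. The part of a site's noise that cannot be predicted from other sites may be extremely small. However, it re-enters the regressor one period later at the same size, so the signal-to-noise ratio does not deteriorate. Moreover, a small perturbation of the regressor measures the *gradient* of the autoregression function, which is more informative than its value.

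Theorem 1 turns this into a variance bound with a sharp leading constant. It holds for every nonsingular spatial correlation matrix, and shows that pure nugget noise is least favourable. Theorem 2 deduces the minimax rate for spatially varying parameters, for quasi-uniform sites and $N$ in a range of powers of $T$. Theorem 3 shows that in the nonparametric problem a nugget strictly slows the optimal rate for contrasts. That theorem needs, in addition, a polynomial lower bound on the eigenvalues of the covariance and an autoregression function that is highly smooth and affine outside a cube.

Several ingredients are classical. Gains from correlation across equations go back to Zellner (1962), and the use of other equations' errors as controls to Telser (1964). For linear dynamic panels, Phillips and Sul (2003) and Chudik and Pesaran (2015) treat strong cross-sectional dependence, using factor structure when the panel is large. Franks *et al.* (2021) obtain bounds free of condition numbers for Gaussian data with a separable covariance. Our processes are in general neither Gaussian nor separable, because the dynamics are nonlinear and differ between sites. Many controls bias least squares in time series (Mikusheva and Sølvsten 2023), and we remove this bias by recentring the score, in the spirit of McCullagh and Tibshirani (1990).

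On the nonparametric side, Wang (2003) uses within-cluster correlation to improve variance constants. Hall and Yatchew (2007) show that observed derivatives reduce the effective dimension; here no derivative is observed. Bolin and Wallin (2024) and Datta and Stein (2025) relate the roughness of a covariate to infill consistency for a linear slope, from one realization.

## 2 Models and estimation methods

### 2.1 Spatio-temporal autoregressive model

Let $s_1,\dots,s_N\in\mathcal S=[0,1]^2$, and let $s_0$ be a fixed interior point of $\mathcal S$. We observe $\{Y_t(s_i),X_t(s_i)\}$ for $1\le t\le T$ and $1\le i\le N$, where
$$Y_t(s)=m\{s,X_t(s)\}+\varepsilon_t(s),\qquad X_t(s)=\{Y_{t-1}(s),\dots,Y_{t-d}(s)\}^\top. \tag{2.1}$$
Constants $C_0\ge2$ and $\rho\in(0,1)$ are fixed throughout.

Call a function $f$ on $\mathbb R^d$ with bounded continuous gradient *stable* if, for every sequence $(x_t)$, the recursion
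$$g_t=\sum_{l=1}^d\partial_lf(x_t)\,g_{t-l}\quad(t\ge1),\qquad g_0=1,\qquad g_t=0\quad(t<0)$$
gives $|g_t|\le C_0\rho^t$. This holds if $\sum_l|\partial_lf|\le\rho^d$. For suitable $C_0$ and $\rho$ it also holds on any compact set of causal linear autoregressions.

**A1** The vectors $\{\varepsilon_t(s_i)\}_{i\le N}$, $t\in\mathbb Z$, are independent $N(0,\Gamma)$. The matrix $\Gamma$ is nonsingular, and $\sigma_i^2=\Gamma_{ii}\in[C_0^{-1},C_0]$.

**A2** Each $m(s,\cdot)$ is stable, and $Y_t(s)$ is the stationary causal solution of (2.1).

This solution is the limit of the iterates started from zero in the remote past. By stability they converge for every noise sequence with $\sum_t\rho^{|t|}|\varepsilon_t|<\infty$.

We say that the noise *has a nugget* if $\Gamma\succeq C_0^{-1}I$, where $\succeq$ is the positive semidefinite order. Condition A1 does not require this. Nonsingularity cannot simply be dropped, since all the series could then coincide.

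We write $\mathcal H(\alpha)$ for the Hölder ball of order $\alpha>0$ and radius $C_0$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_q$ is the $L^q$ norm of a random quantity.

### 2.2 Two-step estimators

The second step is ordinary spatial smoothing. The first step is what changes.

#### 2.2.1 Parametric estimation

Suppose that
$$m(s,x)=\theta_0(s)+\theta(s)^\top\psi(x), \tag{2.2}$$
with $\psi=(\psi_1,\dots,\psi_r)^\top$ known and $\theta(s)$ in a known compact set $\Theta$ containing $0$.

Select $n$ sites, relabel them $s_1,\dots,s_n$, and put $\theta_i=\theta(s_i)$. Let $Y_i\in\mathbb R^T$ be the responses at $s_i$, and let $\Psi_i$ be the $T\times r$ matrix with rows $\psi\{X_t(s_i)\}^\top$. Let $P_i$ be the orthogonal projection onto the span of the constant vector and of all columns of $Y_j$ and $\Psi_j$, $j<i$. Write $k_i$ for its rank and $M_i=I-P_i$.

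For $j\le r$, let $A_{ij}$ be the $T\times T$ matrix whose $(t,t-l)$ entry is $\partial_l\psi_j\{X_t(s_i)\}$ for $1\le l\le d$, all other entries being zero. Define
$$J_{ij}(\vartheta)=A_{ij}\Big(I-\sum_{j'}\vartheta_{j'}A_{ij'}\Big)^{-1},\qquad D_i(\vartheta)=\big[\operatorname{tr}\{M_iJ_{ij}(\vartheta)\}\big]_{j\le r},$$
and $\mathrm{RSS}_i(\vartheta)=|M_i(Y_i-\Psi_i\vartheta)|^2$. Consider the corrected normal equation
$$\Psi_i^\top M_i(Y_i-\Psi_i\vartheta)=\frac{\mathrm{RSS}_i(\vartheta)}{T-k_i}\,D_i(\vartheta). \tag{2.3}$$
A root is *admissible* if it lies in $\Theta$ and its RSS is at most twice the minimum over $\mathbb R^r$. Let $\hat\theta_i$ be the admissible root if there is exactly one, and $0$ otherwise. The smoothed estimator is
$$\tilde\theta(s_0)=\sum_{i=1}^nw_i\hat\theta_i,$$
with local polynomial weights $w_i$ specified in Section 3.

#### 2.2.2 Nonparametric estimation

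Suppose now that $m(s,\cdot)$ has smoothness $\beta$. Let $\psi$ consist of the coordinates $x_1,\dots,x_d$ and of all tensor-product B-splines of order $\lceil\beta\rceil+3$, on a uniform mesh of width $h_0$, that are supported in $[-2,2]^d$. Take
$$\Theta=\Big\{\vartheta:\ \sup_x\sum_l|\partial_l(\vartheta^\top\psi)(x)|\le\rho^d\Big\}$$
and compute $\hat\theta_i$ as above.

Let $K$ be a smooth compactly supported kernel on $\mathbb R^d$ that reproduces polynomials of degree at most $\beta$, and let $K_h=h^{-d}K(\cdot/h)$. With $\bar Y_i$ and $\bar\psi_i$ denoting time averages at $s_i$, set
$$\tilde m(s_0,x)=\sum_{i=1}^nw_i\big[\bar Y_i+\hat\theta_i^\top\{K_h*\psi(x)-\bar\psi_i\}\big]. \tag{2.4}$$
For fixed distinct $x,x'\in(-1,1)^d$, we estimate the contrast $\Delta=m(s_0,x)-m(s_0,x')$ by $\tilde\Delta=\tilde m(s_0,x)-\tilde m(s_0,x')$. Finally, each estimate is truncated to a fixed bounded interval known to contain its target.

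## 3 Variance reduction

The rate results use the following design condition.

**A3** Distinct sites are at least $C_0^{-1}N^{-1/2}$ apart, and every point of $\mathcal S$ is within $C_0N^{-1/2}$ of a site.

Given a small bandwidth $b$, divide $s_0+[-b,b]^2$ into $n=\lfloor b\sqrt N/(2C_0)\rfloor^2\asymp Nb^2$ congruent squares, and select one site inside each. Put $w_1=0$. Let $w_2,\dots,w_n$ be the weights that give the value at $s_0$ of a least squares polynomial fit of degree less than $\alpha$.

The normalized Gram matrix of this fit is a Riemann sum for a positive definite matrix. Hence, once $Nb^2$ exceeds a constant,
$$|w_i|\le C/n,\qquad\Big|\sum_iw_if(s_i)-f(s_0)\Big|\le Cb^\alpha\quad\text{for } f\in\mathcal H(\alpha). \tag{3.1}$$

### 3.1 Parametric case

A single number $B\ge2$ measures the complexity of the model. It will be allowed to grow in Section 3.2.

**A4** Model (2.2) holds with $r\le B$. The first and second partial derivatives of each $\psi_j$ are continuous and bounded by $B$. The set $\Theta$ has diameter at most $B$, and $\vartheta^\top\psi$ is stable for all $\vartheta\in\Theta$. For each selected site, $\Theta$ contains the ball of radius $1/B$ about $\theta_i$, and $V_i=\operatorname{Var}[\psi\{X_t(s_i)\}]\succeq I/B$.

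Let $\mathcal G_i$ be generated by the noise at $s_1,\dots,s_i$ at all times, with $\mathcal G_0$ trivial. Define
$$\tau_i^2=\operatorname{Var}\{\varepsilon_t(s_i)\mid\mathcal G_{i-1}\},\qquad R_i^2=1-\frac{\tau_i^2}{\sigma_i^2},\qquad\Lambda_i=\frac{1}{\tau_i^{2}}E\operatorname{Var}[\psi\{X_t(s_i)\}\mid\mathcal G_{i-1}].$$

**Theorem 1.** *Let A1, A2 and A4 hold.*

*(i) There is a constant $c_1=c_1(d,\rho,C_0)$ such that, if $nB^{c_1}\le T$, then for all $a_1,\dots,a_n\in\mathbb R^r$,*
$$E\Big\{\sum_{i=1}^na_i^\top(\hat\theta_i-\theta_i)\Big\}^2\le\Big(1+\sqrt{\frac{nB^{c_1}}T}\Big)\frac1T\sum_{i=1}^na_i^\top\Lambda_i^{-1}a_i. \tag{3.2}$$

*(ii) Let $\sum_{q\ge0}F_q$ be the Wiener chaos (Hermite) expansion of $a^\top\psi\{X_t(s_i)\}$ in the noise at $s_i$. Then*
$$a^\top\Lambda_ia=\sigma_i^{-2}\sum_{q\ge1}(1+R_i^2+\dots+R_i^{2q-2})\,EF_q^2\ \ge\ \sigma_i^{-2}a^\top V_ia. \tag{3.3}$$

**Theorem 2.** *Fix $\psi$ with bounded continuous first and second derivatives, such that $1,\psi_1,\dots,\psi_r$ are linearly independent. Fix a compact $\Theta\supset\{|\vartheta|\le2/C_0\}$ on which $\vartheta^\top\psi$ is stable. Let $\mathcal P$ be the class of models (2.2) in which $|\theta_0(s)|\le C_0$, each component of $\theta(\cdot)$ belongs to $\mathcal H(\alpha)$, and $\Theta$ contains the ball of radius $1/C_0$ about every $\theta(s)$.*

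*Under A1–A3, as $T\to\infty$ with $T^{1/\alpha}\le N\le T^{1+2/\alpha}$,*
$$\inf_{\check\theta}\ \sup_{m\in\mathcal P,\,\Gamma}\|\check\theta-\theta(s_0)\|_2\asymp(NT)^{-\alpha/(2\alpha+2)},$$
*where the infimum is over all estimators. The rate is attained by $\tilde\theta(s_0)$ with a suitable bandwidth. The lower bound holds for each $\Gamma$ with a nugget, even if it is known.*

**Remark 1.** (i) The matrix $\sigma_i^2V_i^{-1}/T$ is the asymptotic variance of one-site least squares, which is efficient when the sites are independent. For fixed $B$ and $n=o(T)$, Theorem 1 says that no nonsingular correlation matrix is worse than independence. No nugget, spatial stationarity or bound on the condition number is needed.

(ii) The numbers $EF_q^2$ do not depend on the correlations between sites, so $\Lambda_i$ increases with $R_i^2$. Linear models have only $q=1$, and then (3.3) is an equality. Strict improvement in (3.3) is therefore a nonlinear phenomenon. The inequality itself is a form of that of Gebelein (1941).

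(iii) Over the range of $N$ in Theorem 2, the rate improves from $T^{-1/2}$ to $T^{-1}$. The upper limit on $N$ arises because the construction can condition on only $O(T)$ sites.

**Proof of Theorem 1.** In this proof $C$ denotes a quantity bounded by a power of $B$, with exponent depending only on $d,\rho,C_0$. Since $r\le B$, entrywise bounds and norm bounds for arrays of side $r$ are interchangeable. Since $k_i\le n(r+1)$, a large $c_1$ makes $k_i/T$ smaller than each of the finitely many quantities $1/C$ that occur.

We use two standard facts about a countable family $z$ of independent standard normal variables (Bogachev 1998, Chapters 4 and 5; Nualart 2006, Sections 1.3 and 1.5).

**(G1)** If $F$ is $\lambda$-Lipschitz under $\ell^2$ shifts of $z$, then $\|F-EF\|_q\le C_q\lambda$ and $|E\nabla F|^2\le\operatorname{Var}F\le E|\nabla F|^2$.

**(G2)** For a Lipschitz $\mathbb R^T$-valued $u(z)$, put $\mathrm{Sk}(u)=\sum_{t=1}^T(u_tz_t-\partial_tu_t)$. This has mean zero,
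$$E\,\mathrm{Sk}(u)^2=E|u|^2+E\sum_{t,t'=1}^T\partial_tu_{t'}\,\partial_{t'}u_t,$$
and $\|\mathrm{Sk}(u)\|_4$ is at most an absolute constant times $\|u\|_4+\big\|\|\nabla u\|_F\big\|_4$.

*Step 1: conditioning.* Fix $i$ and drop it from the notation. Let $E_0$ and $\operatorname{Var}_0$ be conditional on $\mathcal G_{i-1}$. By A1,
$$\varepsilon_t=\mu_t+\tau z_t,\qquad\tau>0,$$
where $\mu_t$ is a fixed linear combination of the $\varepsilon_t(s_j)$, $j<i$, and the $z_t$ are independent standard normal variables, independent of $\mathcal G_{i-1}$. The projection $P$ is $\mathcal G_{i-1}$-measurable, and by (2.2) its range contains $(\mu_t)_{t=1}^T$. With $\mathbf z=(z_t)_{t=1}^T$, it follows that
$$M(Y-\Psi\theta)=\tau M\mathbf z. \tag{3.4}$$

The squared correlation of $\varepsilon_t$ and $\mu_t$ is $R^2$. By Mehler's formula, the variables $E_0F_q$ are orthogonal, with second moments $R^{2q}EF_q^2$. Thus $\tau^2a^\top\Lambda a=\sum_{q\ge1}(1-R^{2q})EF_q^2$, which proves (ii). In particular $\Lambda\succeq I/C$.

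*Step 2: derivatives.* Regard the path $(Y_t)_{t\le T}$ as a function of $\varepsilon=(\varepsilon_t)_{t\le T}$. Define $A_j^\infty$ like $A_j$, but with all indices $t\le T$. For $\vartheta\in\Theta$, stability shows that the lower triangular matrix
$$G(\vartheta)=\Big(I-\sum_j\vartheta_jA_j^\infty\Big)^{-1}$$
satisfies $|G_{tu}|\le C_0\rho^{t-u}$. Hence $\|G\|\le C_0/(1-\rho)$.

Differentiating (2.1), first from a finite starting time and then passing to the limit, shows that the Jacobian of the path is $G(\theta)$. The Jacobian of $\{\psi_j(X_t)\}_{t\le T}$ is therefore $J_j^\infty=A_j^\infty G(\theta)$. Its block with indices $1,\dots,T$ is $J_j(\theta)$.

The path is thus Lipschitz in $\varepsilon$ in the $\ell^2$ norm. Since the second derivatives of $\psi$ are bounded, $A_j^\infty$ is $C$-Lipschitz from $\ell^2$ to the Frobenius norm. The resolvent identity now gives the following.

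**(L)** The matrices $J_j^\infty$, $J_j(\vartheta)$ and the first two $\vartheta$-derivatives of $J_j(\vartheta)$ have operator norm at most $C$. They are $C$-Lipschitz in $\varepsilon$ from $\ell^2$ to the Frobenius norm.

As $J_j$ is strictly lower triangular, the components of $D$ equal $-\operatorname{tr}(PJ_j)$. So, given $\mathcal G_{i-1}$, the vector $D$ and its first two $\vartheta$-derivatives are bounded by $Ck$ and are $C\sqrt k$-Lipschitz in $z$.

*Step 3: the conditional information.* Put
$$U=\frac{M\Psi}{\tau},\qquad Q=\frac1TE_0(U^\top U),\qquad\Phi=\frac1{T\tau^2}\sum_{t=1}^T\operatorname{Var}_0\psi(X_t).$$
Then $E\Phi=\Lambda$. Let $|a|=1$. By (G1) and (L), $\operatorname{Var}_0(\Psi a)\preceq C\tau^2I_T$. Hence $\Phi\preceq CI$, $\Lambda\preceq CI$, and
$$a^\top Qa\ge\frac{\operatorname{tr}\{M\operatorname{Var}_0(\Psi a)\}}{T\tau^2}\ge a^\top\Phi a-\frac{Ck}T.$$

The matrix $\Phi$ is a function of the sequence $\mu$. Write $J_a^\infty=\sum_ja_jJ_j^\infty$. Apply the triangle inequality for standard deviations, and then (G1) to the difference of the two functions of $z$. This gives
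$$\Big|\sqrt{a^\top\Phi(\mu)a}-\sqrt{a^\top\Phi(\mu')a}\Big|^2\le\frac1TE_z\|J_a^\infty(\mu+\tau z)-J_a^\infty(\mu'+\tau z)\|_F^2\le\frac CT|\mu-\mu'|^2.$$
The factor $\tau$ has cancelled, which is why no lower bound on it is needed.

The $\mu_t$ are independent normal variables of variance at most $C_0$. By (G1) and polarization, $\Xi=\|\Phi-\Lambda\|$ satisfies $\|\Xi\|_4\le CT^{-1/2}$. There is therefore an event $\Omega_0=\{\Xi\le1/C\}\in\mathcal G_{i-1}$, with $\Pr(\Omega_0^c)\le C/T^2$, on which
$$Q\succeq(1-C\Xi-Ck/T)\Lambda\succeq\Lambda/2. \tag{3.5}$$

*Step 4: the estimating function.* Work on $\Omega_0$ and put
$$L=Q^{-1/2},\qquad W=\frac{UL}{\sqrt T},\qquad\zeta=\frac{M\mathbf z}{\sqrt T},\qquad e(v)=\frac{LD(\theta+Lv)}{T-k}.$$
Then $\|L\|\le C$, and $e,e',e''$ are bounded by $Ck/T$ whenever $\theta+Lv\in\Theta$. By (3.4), equation (2.3) at $\vartheta=\theta+Lv$ is $S(v)=0$, where
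$$S(v)=W^\top(\zeta-Wv)-|\zeta-Wv|^2e(v).$$

Write $O_*$ for any term whose conditional $L^4$ norm is at most $CT^{-1/2}$, and let $p=1-k/T$. For $|a|=1$, the variable $|Wa|$ has conditional second moment $1$ and is $CT^{-1/2}$-Lipschitz in $z$. Hence (G1) and Step 2 give
$$W^\top W=I+O_*,\qquad|\zeta|^2=p+O_*,\qquad e(0)=\bar e+O_*,\qquad e'(0)=\bar e'+O_*, \tag{3.6}$$
where $\bar e=E_0e(0)$ and $\bar e'=E_0e'(0)$.

Let $\eta=W^\top\zeta-pe(0)$. The definition of $D$ ensures that $a^\top\eta=T^{-1/2}\mathrm{Sk}(Wa)$. The Jacobian of $Wa$ with respect to $\mathbf z$ is $MJ/\sqrt T$, where $J=\sum_j(La)_jJ_j(\theta)$. Since $\operatorname{tr}J^2=0$ and $P$ has rank $k$, we have $|\operatorname{tr}\{(MJ)^2\}|\le Ck$. The full gradient of $Wa$ has Frobenius norm at most $C$. So (G2) yields
$$E_0\eta=0,\qquad E_0\eta\eta^\top\preceq(1+Ck/T)\,I/T,\qquad\eta=O_*. \tag{3.7}$$

The vector $\eta_1=\eta-(|\zeta|^2-p)\bar e$ also satisfies (3.7). Moreover
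$$S(0)-\eta_1=-(|\zeta|^2-p)\{e(0)-\bar e\}$$
has conditional $L^2$ norm at most $C/T$, and $S(0)=O_*$. Differentiating $S$ and using (3.6) and (3.7),
$$-S'(0)=H+O_*,\qquad H=I-2p\,\bar e\bar e^\top+p\,\bar e'.$$
The matrix $H$ is $\mathcal G_{i-1}$-measurable, and $\|H-I\|\le Ck/T$.

*Step 5: the root.* Choose $\epsilon=1/C\le0.01$ with $4\epsilon\|L\|\le1/B$. Take $c_1$ so large that $e$ and $e'$ are bounded by $\epsilon/10$. Let $\Omega_1$ be the event on which $\|W^\top W-I\|$, $\big||\zeta|^2-1\big|$ and $|W^\top\zeta|$ are all at most $\epsilon$. By Step 4, its complement has conditional probability at most $C/T^2$.

On $\Omega_1$, an admissible root satisfies $|\zeta-Wv|^2\le2|\zeta|^2\le3$. Then $S(v)=0$ forces $|v|\le2\epsilon$.

On the ball $|v|\le4\epsilon$ we have $\theta+Lv\in\Theta$ and $\|I+S'(v)\|\le1/2$. Also $|S(0)|\le2\epsilon$. Thus $v\mapsto v+S(v)$ is a contraction of the ball, with a unique fixed point $\hat v$, and $|\hat v|\le2|S(0)|$. This root is admissible, because $|\zeta-Wv|^2$ is at most $1.02$ on the ball and at least $0.98$ everywhere. Hence $\hat\theta=\theta+L\hat v$ on $\Omega_0\cap\Omega_1$.

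Since $S''$ is bounded by $C$ on the ball, Taylor's formula gives
$$H\hat v=S(0)+\{S'(0)+H\}\hat v+O(C|\hat v|^2).$$
So $(H\hat v-\eta_1)1_{\Omega_1}$ has conditional $L^2$ norm at most $C/T$.

Define $\xi=1_{\Omega_0}LH^{-1}\eta_1$. Off $\Omega_0\cap\Omega_1$, an event of probability at most $C/T^2$, use $|\hat\theta-\theta|\le B$ and $\|\xi\|_4\le CT^{-1/2}$. We obtain
$$\|\hat\theta-\theta-\xi\|_2\le C/T. \tag{3.8}$$
By (3.5) and (3.7), also
$$E_0\xi=0,\qquad E\xi\xi^\top\preceq(1+Ck/T+CT^{-1/2})\,\Lambda^{-1}/T.$$

*Step 6: summing over sites.* Each $\xi_i$ is $\mathcal G_i$-measurable, so the $\xi_i$ are martingale differences in the site index. With $\mathcal V=T^{-1}\sum_ia_i^\top\Lambda_i^{-1}a_i$, it follows that
$$E\Big(\sum_ia_i^\top\xi_i\Big)^2\le(1+C\sqrt{n/T})\,\mathcal V.$$
By (3.8) and $\Lambda_i\preceq CI$, the remainders contribute at most $CT^{-1}\sum_i|a_i|\le C\sqrt{n\mathcal V/T}$ in $L^2$. Enlarging $c_1$ gives (3.2). ∎

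**Proof of Theorem 2.** From now on $C$ and $c$ are positive constants that do not depend on $T$, $N$, $m$ or $\Gamma$ within the classes considered.

We first bound the density of the regressor. The input $\varepsilon_t\equiv-m(s,0)$ produces the zero path, so stability gives
$$|Y_t(s)|\le C_0\sum_{u\le t}\rho^{t-u}|m(s,0)+\varepsilon_u(s)|.$$
Thus $X_t(s_i)$ has bounded second moment. The density of $X_t(s_i)$ given $X_{t-d}(s_i)$ is a product of $d$ normal densities, and is bounded below when both arguments are bounded. Consequently,
$$\text{the density of }X_t(s_i)\text{ is at least }c\text{ on any fixed cube.} \tag{3.9}$$
Linear independence now gives $V_i\succeq cI$, so A4 holds with a fixed $B$.

Let $\delta=(NT)^{-\alpha/(2\alpha+2)}$. The range of $N$ gives $1\le N\delta^{2/\alpha}\le T$. We can therefore choose $b\asymp\delta^{1/\alpha}$ so that both (3.1) and $nB^{c_1}\le T$ hold. By Theorem 1, the mean squared error of $\tilde\theta(s_0)$ is at most $C\{b^{2\alpha}+(nT)^{-1}\}\le C\delta^2$.

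For the lower bound, let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under $m=0$ and under a stable alternative $m=u$, with the same $\Gamma$. The law $\mathbb P_1$ is a mixture over the values at times $t\le-d$. Convexity and the chain rule for the Kullback–Leibler divergence give
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le\frac12\sum_{t=1-d}^TE(u_t^\top\Gamma^{-1}u_t),\qquad u_t=[u\{s_i,X_t(s_i)\}]_{i\le N}. \tag{3.10}$$
In this expectation, lagged values at times after $-d$ are pure noise. Earlier ones come from an independent stationary copy of the alternative process.

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $|y|\le1/2$ and to $0$ for $|y|\ge1$. Put $\chi_b(s)=\chi\{(s-s_0)/b\}$ and take $u=c\delta\chi_b(s)\psi_1(x)$. This belongs to $\mathcal P$ for small $c$, and by A3 it affects at most $CNb^2$ sites. If $\Gamma$ has a nugget, (3.10) is at most $CTNb^2\delta^2\le C$. The two values of $\theta(s_0)$ differ by $c\delta$, and Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2) completes the proof. ∎

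### 3.2 Nonparametric case

Let $\mathcal M(\alpha,\beta)$ be the class of functions $m(s,x)=\theta_0(s)+\phi(s)^\top x+f(s,x)$ such that:

- $|\theta_0(s)|\le C_0$ and $\sum_l|\partial m/\partial x_l|\le\rho^{d+1}$;
- $f(s,\cdot)$ belongs to $\mathcal H(\beta)$ and vanishes outside $[-1,1]^d$;
- $m(\cdot,x)\in\mathcal H(\alpha)$ for each $x\in[-1,1]^d$.

One further condition is needed to control the spline approximation.

**A5** For a fixed $\kappa\ge0$, $\Gamma\succeq C_0^{-1}N^{-\kappa}I$.

We take $h_0=(T^6N^\kappa)^{-1/(2\beta)}$. For an estimator $\check\Delta$ of the contrast, write
$$\mathcal R(\check\Delta,\Gamma)=\sup_{m\in\mathcal M(\alpha,\beta)}\|\check\Delta-\Delta\|_2.$$
Define
$$\delta_q=(NT)^{-1/(2+2/\alpha+q/\beta)},\qquad\delta_*=\begin{cases}\delta_0,&d=1,\\ \delta_0(\log T)^{\alpha/(2\alpha+2)},&d=2,\\ \delta_{d-2},&d\ge3.\end{cases}$$

**Theorem 3.** *Let A1–A3 and A5 hold, let $N\asymp T^\gamma$ with $1/\alpha<\gamma<1+2/\alpha$, and fix $\nu>0$. There is a finite $\beta_0=\beta_0(d,\alpha,\gamma,\kappa,\nu,\rho,C_0)$ such that the following statements hold for each $\beta\ge\beta_0$ and all large $T$.*

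*(i) With $b^\alpha=h^\beta=\delta_d$, uniformly in $\Gamma$,*
$$\mathcal R(\tilde\Delta,\Gamma)\le C\delta_d,\qquad\sup_{m\in\mathcal M(\alpha,\beta)}\|\tilde m(s_0,x)-m(s_0,x)\|_2\le CT^{-1/2}.$$

*(ii) If the noise has a nugget, then $\mathcal R(\check\Delta,\Gamma)\ge c\delta_d$ for every estimator.*

*(iii) Suppose instead that*
$$E\{\varepsilon_t(s_i)-\varepsilon_t(s_j)\}^2\le C_0|s_i-s_j|^{2\nu}\quad\text{for all }i,j. \tag{3.11}$$
*With $b^\alpha=h^\beta=\delta_*$, we have $\mathcal R(\tilde\Delta,\Gamma)\le C\delta_*$, uniformly in such $\Gamma$.*

*(iv) Suppose that the noise is spatially stationary, with spectral density between two fixed positive multiples of $(1+|\omega|)^{-2-2\nu}$. If $\nu<1$ and $\gamma(\alpha-\nu)\ge1+\nu$, then $\mathcal R(\check\Delta,\Gamma)\ge c\delta_*$ for every estimator.*

*The lower bounds hold even if $\Gamma$ is known.*

**Remark 2.** (i) The rate $\delta_d$ is the classical pointwise rate for $NT$ independent observations of a function with smoothness $\alpha$ in two variables and $\beta$ in $d$ variables. The ratio $\delta_*/\delta_d$ tends to zero polynomially. Thus adding a nugget to noise that satisfies (3.11) and A5 strictly worsens the minimax rate. When $d=1$, the rate without a nugget equals the parametric rate of Theorem 2.

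(ii) Under A3, every Matérn covariance satisfies A5 and (3.11) for suitable constants. For the exponential covariance and $\alpha=2$, parts (iii) and (iv) give the exact rate for $1\le\gamma<2$. We do not claim that $\delta_*$ is optimal outside the conditions of (iv).

(iii) Contrasts are the appropriate target for rates faster than $T^{-1/2}$. Whenever $\mathbf 1^\top\Gamma^{-1}\mathbf 1$ is bounded, the models $m\equiv0$ and $m\equiv T^{-1/2}$ have bounded divergence. The rate for the level in part (i) then cannot be improved.

(iv) The threshold $\beta_0$ supplied by the proof is large, and the theorem does not cover functions with only two derivatives in $x$. Non-Gaussian noise and regressors that include lags at other sites are also outside our results.

**Proof of Theorem 3.** Constants may now depend on $\beta$. The exponents hidden in $B^{O(1)}$ and the constants in $O(1/\beta)$ do not.

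In (i) and (ii), put $\delta=\delta_d$ and $\ell=h^{-d}$. In (iii) and (iv), put $\delta=\delta_*$, and let $\ell$ be $1$, $\log(1/h)$ or $h^{2-d}$ according as $d=1$, $d=2$ or $d\ge3$. In all cases
$$b^\alpha=h^\beta=\delta,\qquad n\asymp Nb^2,\qquad\delta^2\asymp\frac{\ell}{nT}. \tag{3.12}$$

Set $B=Ch_0^{-d-2}$ with $C$ large. Then $B=T^{O(1/\beta)}$ and $n=T^{(\gamma\alpha-1)/(\alpha+1)+O(1/\beta)}$. The leading exponent of $n$ lies in $(0,1)$. We may therefore choose $\beta_0\ge2$ so that $T^{-1}\le\delta\le T^{-1/2}$ and
$$B^{O(1)}\big(n/T+b^{2\nu}+T^{-1/4}\big)\to0 \tag{3.13}$$
for each of the finitely many powers of $B$ used below.

*Step 1: reduction to a spline model.* We use two standard properties of uniform B-splines (Schumaker 2007, Chapters 4 and 12). First, a local quasi-interpolant approximates $f\in\mathcal H(\beta)$ uniformly to order $h_0^\beta$, and its gradient to order $h_0^{\beta-1}$. Second, the squared $L^2$ norm of a spline is comparable to $h_0^d$ times the sum of its squared coefficients.

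At the selected sites, replace $f(s_i,\cdot)$ by its quasi-interpolant. This gives a model $m^*$ of the form (2.2), for which (3.9) holds by the same argument as before.

We check A4 for $m^*$. The derivative bounds and $r\le B$ are immediate. The gap between $\rho^{d+1}$ and $\rho^d$ provides the ball about $\theta_i$. The affine part of $\vartheta^\top\psi$ is determined by its values outside $[-2,2]^d$. Together with the second spline property and (3.9) on $\mathcal Q=[-3,3]^d$, this gives $\operatorname{diam}\Theta\le Ch_0^{-d/2}$ and $V_i\succeq ch_0^dI$.

If the stationary solutions for $m$ and $m^*$ are driven by the same noise, contraction shows that they differ by at most $Ch_0^\beta$. Couple their values at times $t\le-d$ in this way. Joint convexity, the chain rule and A5 bound the Kullback–Leibler divergence between the two laws of the selected data by
$$CTnN^\kappa h_0^{2\beta}\le CT^{-4}.$$
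Their total variation distance is thus at most $CT^{-2}$. Since the estimators are truncated, we may compute their mean squared errors under $m^*$, at a cost of $CT^{-2}\le C\delta^2$.

*Step 2: proof of (i).* Put $a=K_h*\psi(x)-K_h*\psi(x')$. Under $m^*$, before truncation,
$$\tilde\Delta-\Delta=\sum_iw_ia^\top(\hat\theta_i-\theta_i)+O(b^\alpha+h^\beta+h_0^\beta).$$
By Theorem 1, (3.1) and (3.12), the bound for the contrast follows once $a^\top\Lambda_i^{-1}a\le C\ell$ for $i\ge2$. Equivalently, for all $g=\vartheta^\top\psi$ we need
$$\{K_h*g(x)-K_h*g(x')\}^2\le C\ell\,\vartheta^\top\Lambda_i\vartheta. \tag{3.14}$$
Write $X=X_t(s_i)$. By Cauchy–Schwarz, (3.9) and (3.3),
$$\{K_h*g(x)-Eg(X)\}^2\le Ch^{-d}\operatorname{Var}g(X)\le Ch^{-d}\,\vartheta^\top\Lambda_i\vartheta. \tag{3.15}$$
The same holds at $x'$, which proves (3.14) with $\ell=h^{-d}$.

For the level, the stochastic error of (2.4) is
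$$\sum_iw_i\Big[\bar\varepsilon_i+(\hat\theta_i-\theta_i)^\top\{K_h*\psi(x)-E\bar\psi_i\}-(\hat\theta_i-\theta_i)^\top(\bar\psi_i-E\bar\psi_i)\Big],$$
where $\bar\varepsilon_i$ is the time average of the noise. The first sum is $O(T^{-1/2})$ in $L^2$. The second is $O(\delta)$ by Theorem 1 and (3.15).

For the third, Theorem 1 and $|\hat\theta_i-\theta_i|\le B$ give $\|\hat\theta_i-\theta_i\|_4\le B^{O(1)}T^{-1/4}$. Also (G1) and (L) give $\|\bar\psi_i-E\bar\psi_i\|_4\le B^{O(1)}T^{-1/2}$. The third sum is therefore $o(T^{-1/2})$ by (3.13).

*Step 3: proof of (iii).* We prove (3.14) with the smaller $\ell$. For $i\ge2$, predicting the noise at $s_i$ by that at $s_1$ shows that $\tau_i^2\le Cb^{2\nu}$.

Put $Z_l=\partial g(X)/\partial\varepsilon_{t-l}(s_i)$ for $1\le l\le d$. By (L) and (G1), $\operatorname{Var}_0Z_l\le B^{O(1)}\tau_i^2|\vartheta|^2$. The lower variance bound in (G1) then gives
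$$\vartheta^\top\Lambda_i\vartheta\ge\sum_lE(E_0Z_l)^2\ge\sum_lEZ_l^2-B^{O(1)}\tau_i^2|\vartheta|^2.$$
Since $\Lambda_i\succeq I/(C_0B)$, (3.13) shows that the subtracted term is at most $\vartheta^\top\Lambda_i\vartheta$ for large $T$.

The row vector $(Z_l)$ is $\nabla g(X)^\top$ times the block of $G(\theta_i)$ with indices $t-1,\dots,t-d$. The inverse of this block has entries $0$, $1$ or $-\partial_lm^*$, all at most $1$ in absolute value. Hence $\sum_lZ_l^2\ge c|\nabla g(X)|^2$, and by (3.9),
$$\vartheta^\top\Lambda_i\vartheta\ge c\int_{\mathcal Q}|\nabla g|^2. \tag{3.16}$$

Subtract from $g$ its average over $\mathcal Q$, and multiply by a fixed smooth cutoff that is supported in $\mathcal Q$ and equals $1$ on $[-2,2]^d$. Call the result $g_0$. For small $h$ this leaves the left side of (3.14) unchanged. By Poincaré's inequality, the Sobolev norm satisfies $\|g_0\|_{H^1}^2\le C\int_{\mathcal Q}|\nabla g|^2$. Finally,
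$$\sup_y|K_h*g_0(y)|^2\le C\|g_0\|_{H^1}^2\int_{\mathbb R^d}\frac{|\hat K(h\omega)|^2}{1+|\omega|^2}\,d\omega\le C\ell\,\|g_0\|_{H^1}^2.$$
Together with (3.16), this proves (3.14).

*Step 4: proof of (ii).* Compare $m=0$ with $u=c\delta\chi_b(s)g$, where $g=\chi\{(\cdot-x)/h\}$. For small $c$, this alternative is in $\mathcal M(\alpha,\beta)$ and has contrast $c\delta$. With a nugget, each term of (3.10) with $t\ge1$ is at most $Cn\delta^2h^d\le C/T$. Each of the other $d$ terms is at most $Cn\delta^2\le C$. The two-point bound applies.

*Step 5: proof of (iv).* Use the same form of alternative, with $g$ chosen as follows:

- for $d=1$, a fixed narrow bump $\chi\{C(\cdot-x)\}$;
- for $d=2$, the average of $\chi\{2^j(\cdot-x)\}$ over integers $j$ with $h\le2^{-j}\le\sqrt h$;
- for $d\ge3$, $g=\chi\{(\cdot-x)/h\}$.

When $d=2$ the gradients of the summands are supported on non-overlapping annuli. In each case $g(x)=1$, $g(x')=0$, $|g|\le1$, $|\nabla g|\le C/h$, the Hölder norm of order $\beta$ is at most $Ch^{-\beta}$, and
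$$\int(g^2+|\nabla g|^2)\le C/\ell. \tag{3.17}$$
So $u\in\mathcal M(\alpha,\beta)$ for small $c$, and it remains to bound (3.10).

For a complex function $v$ on $\mathbb R^2$, let $\mathbf v$ be the vector of its values at the sites. Cauchy–Schwarz in the frequency domain and the lower bound on the spectral density give
$$\mathbf v^*\Gamma^{-1}\mathbf v\le C\|v\|_{H^{1+\nu}}^2. \tag{3.18}$$
By A3, any vector $\mathbf v$ can be interpolated by disjoint smooth bumps of width $cN^{-1/2}$. The interpolant has squared $L^2$ and $H^2$ norms at most $C|\mathbf v|^2/N$ and $CN|\mathbf v|^2$. Sobolev interpolation in (3.18) gives
$$\Gamma^{-1}\preceq CN^\nu I. \tag{3.19}$$

For $v_\omega(s)=\chi_b(s)e^{\mathrm i\omega^\top s}$, these two inequalities give the bounds $Cb^2(b^{-1}+|\omega|)^{2+2\nu}$ and $Cb^2N^{1+\nu}$ respectively. Therefore
$$\mathbf v_\omega^*\Gamma^{-1}\mathbf v_\omega\le C\big\{b^{-2\nu}+b^2\min(|\omega|^2,N)^{1+\nu}\big\}. \tag{3.20}$$

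Under $m=0$, the field $X_t(\cdot)$ consists of $d$ independent copies of the noise. Thus $g\{X_t(\cdot)\}$ is stationary. Let $\Pi$ be the spectral measure of its uncentred covariance. By (3.17), its total mass is at most $C/\ell$.

Let $\varrho$ be the noise correlation between $s$ and $s'$. Since $\nu<1$, we have $1-\varrho\le C|s-s'|^{2\nu}$. A Hermite expansion of $g$ and the inequality $1-\varrho^q\le q(1-\varrho)$ give
$$E[g\{X_t(s)\}-g\{X_t(s')\}]^2\le C(1-\varrho)\,E|\nabla g\{X_t(s)\}|^2\le C|s-s'|^{2\nu}/\ell.$$
Averaging over $s-s'\sim N(0,y^{-2}I)$ yields $\Pi(|\omega|>y)\le Cy^{-2\nu}/\ell$ for all $y>0$. Hence
$$\int\min(|\omega|^2,N)^{1+\nu}\,\Pi(d\omega)\le\frac C\ell\int_0^{\sqrt N}y\,dy\le\frac{CN}\ell.$$

Since $b\ge c(NT)^{-1/(2\alpha+2)}$, the condition $\gamma(\alpha-\nu)\ge1+\nu$ implies $b^{-2\nu}\le CNb^2$. Integrating (3.20) against $\Pi$, we obtain for $t\ge1$
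$$E(u_t^\top\Gamma^{-1}u_t)\le C\delta^2Nb^2/\ell\le C/T.$$

In the $d$ remaining terms of (3.10), the regressor differs from pure noise by $O(\delta)$. This changes at most $Cn$ entries of $u_t$, each by at most $C\delta^2/h$. By (3.19), each such term is at most $C/T+CN^\nu n\delta^4h^{-2}$. The assumptions give $\nu<\min(\alpha,1)$, so $N^\nu\delta^2\asymp n^\nu b^{2\alpha-2\nu}\le Cn$. By (3.12) and (3.13), the extra term is then at most $Cn\ell h^{-2}/T\le CnB/T\to0$.

The divergence is therefore bounded, and the two-point bound gives (iv). ∎
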